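\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dz}{\dot\zeta}
\newcommand{\ddz}{\ddot\zeta}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\fin}{\ $\bullet$\medskip}

\begin{document}

\begin{center}
{\bf\Large Second-order dissipative systems with potential and non-potential effects follow the forward-backward algorithm for all time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract} {\small In a real Hilbert space, we consider the equation
$$\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))+A(u(t))=0,$$
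where $\phi$ is convex and $A$ is $\lambda$-cocoercive. Attouch and Maing\'e proved that its trajectories converge weakly when equilibria exist and $\lambda\gamma^2>1$. This condition ignores $\phi$, and so does the condition $h<2\lambda$ on the step of the forward-backward algorithm. We explain the coincidence by showing that the two dynamics follow the same path. For $h=2/\gamma^2$ and $\lambda\gamma^2\ge1$, the distance from $u(2k/\gamma)$ to the $k$-th forward-backward iterate is at most
$$7\min\Big\{\frac{\lambda\gamma^2}{\lambda\gamma^2-1},\,k^{1/3}\Big\}\Big(\frac2\gamma|\dot u(0)|+h\,|(\nabla\phi+A)(u(0))|\Big).$$
No Lipschitz constant of $\nabla\phi$ appears, and no equilibrium need exist. The bound is optimal up to an absolute factor for all values of $\lambda\gamma^2$ and $k$, and it fails for every other step size. We prove a similar bound for the inertial forward-backward algorithm with constant momentum, in its whole range of stability. Applications include a small-mass limit, uniform in time, for the heavy ball in a convex potential, and a second-order version of Chernoff's lemma with $k^{1/3}$ in place of $k^{1/2}$.}

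\section{Introduction}

Let $\Hs$ be a real Hilbert space, with inner product $\la\cdot,\cdot\ra$ and norm $|\cdot|$. Dots stand for time derivatives. Our subject is the system
\begin{equation}\label{am}
\ddot u+\gamma\dot u+\nabla\phi(u)+Au=0,\qquad u(0)=u_0,\quad\dot u(0)=v_0,
\end{equation}
in which $\gamma>0$ and the force has two parts:
\begin{itemize}
\item the gradient of a convex function $\phi:\Hs\to\R$;
\item a $\lambda$-cocoercive operator $A:\Hs\to\Hs$, with $\lambda>0$. That is, $\la Ax-Ay,x-y\ra\ge\lambda|Ax-Ay|^2$ for all $x,y\in\Hs$.
\end{itemize}
Let $S=(\nabla\phi+A)^{-1}(0)$. Extending a theorem of Alvarez \cite{Alv} for $A=0$, Attouch and Maing\'e \cite{AM} proved that $u(t)$ converges weakly to a point of $S$ whenever $S\ne\emptyset$ and $\lambda\gamma^2>1$. They also showed that convergence can fail when $\lambda\gamma^2<1$.

The same splitting underlies the forward-backward algorithm
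\begin{equation}\label{fb}
y_{k+1}=T_hy_k,\qquad T_h=(I+h\partial\phi)^{-1}(I-hA).
\end{equation}
Its iterates converge weakly to a point of $S$ whenever $S\ne\emptyset$ and $0<h<2\lambda$, see \cite[Chapter 26]{BC}. Both thresholds involve $\lambda$, and neither involves $\phi$. We ask whether there is a reason for this: {\it is a trajectory of (\ref{am}), over its whole life, a forward-backward orbit up to a small error?}

A formal computation identifies the candidate parameters. With
\begin{equation}\label{par}
h=2/\gamma^2,\qquad\tau=2/\gamma,
\end{equation}
one has $h(\ddot u+\gamma\dot u)=\tau\dot u+\frac{\tau^2}2\ddot u\approx u(t+\tau)-u(t)$, and $h<2\lambda$ becomes $\lambda\gamma^2>1$. But this expansion points to the fully explicit Euler scheme, which is unstable for a stiff potential. Applied to an implicit step, it gives the term $\ddot u$ the wrong sign. It also gives no control over long times. The answer to the question is nevertheless positive.

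\smallskip
The paper is organized as follows.

\smallskip
1. In Section 2 we prove (Theorem \ref{main}) that, if $\theta:=\lambda\gamma^2\ge1$, then for all $k\ge1$
\begin{equation}\label{est}
|u(k\tau)-T_h^ku_0|\le7\Lambda_k\delta,\qquad\Lambda_k:=\min\Big\{\frac\theta{\theta-1},\,k^{1/3}\Big\}.
\end{equation}
Here $\delta=\tau|v_0|+h|\nabla\phi(u_0)+Au_0|$, and $\Lambda_k=k^{1/3}$ if $\theta=1$. The number $\delta$ is the size of one initial step, and it can be arbitrarily small compared with the distance travelled. Thus, for $\theta>1$, the two dynamics never separate by more than a fixed number of such steps. The factor $\Lambda_k$ is optimal (Proposition \ref{sharp}). For any other step size, and for the first-order flow, the error can be of order $\sqrt k\,\delta$, even after an arbitrary change of time (Proposition \ref{unique}).

Much work since \cite{AM} has combined inertia, cocoercivity and splitting, see \cite{AA,BoC,AP}. There, convergence is proved for each dynamic separately. The comparisons of trajectories that we know are of three kinds.
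\begin{itemize}
\item On bounded time intervals, the heavy ball approaches the gradient flow as its mass tends to zero \cite{AGR}. Momentum methods are approximated by modified equations and by iterations without memory \cite{KS,CS}, with constants that depend on the horizon and on higher derivatives of the potential.
\item On the half-line, there are estimates near a stable isolated equilibrium \cite{Hop}, for smooth strongly convex potentials and small steps \cite{YYS}, and for linear self-adjoint equations \cite{CH}. Without convexity, approximation on the half-line can fail \cite{JL}.
\item For first-order systems, there are optimal error estimates for the implicit Euler scheme \cite{NSV,AGS}, and asymptotic equivalence theorems for vanishing steps \cite{PS,CP}.
\end{itemize}
To our knowledge, (\ref{est}) is new already in each of the cases $A=0$ and $\phi=0$.

\smallskip
2. In Section 3 we treat the inertial algorithm of Moudafi and Oliny \cite{MO},
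\begin{equation}\label{ifb}
u_{n+1}=(I+\eta\partial\phi)^{-1}\big(u_n+\beta(u_n-u_{n-1})-\eta Au_n\big),
\end{equation}
for a possibly nonsmooth $\phi$ and any momentum $\beta\in[0,1)$. Theorem \ref{disc} gives a dichotomy. Either the parameters make (\ref{ifb}) diverge on some problem of the class, or, on every problem, (\ref{ifb}) follows the plain algorithm (\ref{fb}) with step $\eta(1+\beta)/(1-\beta)^2$. In the second case it spends $(1+\beta)/(1-\beta)$ iterations for each iteration of (\ref{fb}).

\smallskip
3. Section 4 contains an application to the gradient-projection dynamic, and comments on the scope of the results.

\section{Comparison with the forward-backward algorithm}

\subsection{The uniform comparison result}

We use the hypotheses of \cite{AM}:

\smallskip
(H1) $\phi:\Hs\to\R$ is convex and differentiable, and $\nabla\phi$ is Lipschitz continuous on bounded sets;

(H2) $A:\Hs\to\Hs$ is $\lambda$-cocoercive, with $\lambda>0$.

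\smallskip
\noindent The set $S$ may be empty.

\begin{theorem}\label{main}
Assume {\rm(H1)-(H2)} and $\theta=\lambda\gamma^2\ge1$. Let $h,\tau$ be given by (\ref{par}), let $u_0,v_0\in\Hs$, and set $\delta=\tau|v_0|+h|\nabla\phi(u_0)+Au_0|$. Then the solution of (\ref{am}) is global and satisfies:

i1) $\tau|\dot u(t)|\le2\delta$ for all $t\ge0$;

i2) $|u(k\tau)-T_h^ku_0|\le7\Lambda_k\delta$ for every integer $k\ge1$.
\end{theorem}

We first choose convenient units. Replace $u(t)$ by $u(\tau t)$ and $(\phi,A)$ by $(h\phi,hA)$. Then $h=\tau=1$, the operator $A$ is $(\theta/2)$-cocoercive, and
\begin{equation}\label{norm}
\tfrac12\ddot u+\dot u+\nabla\phi(u)+Au=0,\qquad T=(I+\partial\phi)^{-1}(I-A),
\end{equation}
with $\delta=|v_0|+|\nabla\phi(u_0)+Au_0|$. In terms of the quadratic form
$$q(x,a)=\la x,a\ra-\tfrac\theta2|a|^2\qquad\text{on }\Hs\times\Hs,$$
cocoercivity reads $q(x-y,Ax-Ay)\ge0$. We say that a triple $(y,w,g)\in\Hs^3$ is {\it exact} if
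$$g\in\partial\phi(y)+A(y-w).$$
For example, $(Tx,\,Tx-x,\,x-Tx)$ is exact for every $x$.

The proof rests on four lemmas. The idea is that averaging a trajectory over its past produces triples that are almost exact, with a defect that is integrable in time. The averaged trajectory and the iterates are then both compared with one auxiliary curve. In the first three lemmas, $\phi:\Hs\to\R\cup\{+\infty\}$ need only be proper, convex and lower semicontinuous.

The first lemma is a variant of the transportation formulas for $\eps$-subdifferentials and for enlargements of monotone operators \cite{BSS}.

\begin{lemma}\label{avg}
Let $\pi$ be a probability measure on a compact interval or a finite set. Let $X_s,Y_s,\xi_s\in\Hs$ depend continuously on $s$, with $\xi_s\in\partial\phi(Y_s)$. Given $y\in{\rm dom}\,\phi$, set
$$x=\int X_s\,d\pi,\qquad b=\int AX_s\,d\pi,\qquad p=\int\xi_s\,d\pi,$$
$$c=\int q(X_s,AX_s)\,d\pi-q(x,b),\qquad d=\int\big[\phi(y)-\phi(Y_s)-\la\xi_s,y-Y_s\ra\big]d\pi.$$
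Then $c\ge0$, $d\ge0$, and
\begin{equation}\label{qc}
q(x-\hat x,b-A\hat x)\ge-c\qquad\text{for all }\hat x\in\Hs.
\end{equation}
Moreover, with $w=y-x$ and $g=p+b$, every exact triple $(\hat y,\hat w,\hat g)$ satisfies
\begin{equation}\label{key}
\la g-\hat g,y-\hat y\ra\ge-(c+d)-\frac1{2\theta}|w-\hat w|^2.
\end{equation}
In particular, any two exact triples satisfy (\ref{key}) with $c+d=0$.
\end{lemma}

\pf Convexity gives $d\ge0$. Since $q$ is a quadratic form,
$$2c=\iint q(X_s-X_{s'},AX_s-AX_{s'})\,d\pi(s)\,d\pi(s')\ge0,$$
$$c+q(x-\hat x,b-A\hat x)=\int q(X_s-\hat x,AX_s-A\hat x)\,d\pi\ge0.$$
Now write $\hat g=\hat p+A\hat x$, where $\hat p\in\partial\phi(\hat y)$ and $\hat x=\hat y-\hat w$. Averaging the subgradient inequalities at the points $Y_s$ gives $\phi(\hat y)\ge\phi(y)+\la p,\hat y-y\ra-d$. Adding the subgradient inequality at $\hat y$, we get $\la p-\hat p,y-\hat y\ra\ge-d$. With $B=b-A\hat x$, (\ref{qc}) yields
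$$\la B,y-\hat y\ra=\la B,x-\hat x\ra+\la B,w-\hat w\ra\ge-c+\tfrac\theta2|B|^2+\la B,w-\hat w\ra\ge-c-\tfrac1{2\theta}|w-\hat w|^2.$$
The sum of these two inequalities is (\ref{key}). For the last assertion, take for $\pi$ a Dirac mass, with $Y_s=y$ and $X_s=y-w$.\fin

Let $R=I-T$ and $\kappa=1-1/\theta\in[0,1)$. Applied to two triples of the form $(Tx,-Rx,Rx)$, inequality (\ref{key}) gives the known fact (see \cite{BC}) that
\begin{equation}\label{coco}
R\text{ is }\tfrac{1+\kappa}2\text{-cocoercive}.
\end{equation}
In particular $T$ is nonexpansive. If $\xi_0\in\partial\phi(u_0)$, then $u_0=(I+\partial\phi)^{-1}(u_0+\xi_0)$, and therefore
\begin{equation}\label{res}
|Ru_0|\le|\xi_0+Au_0|.
\end{equation}

From now on the integer $k\ge1$ is fixed, and we put
$$\Lambda=\Lambda_k\ge1,\qquad\mu=1/\Lambda,\qquad\eps=\mu-\kappa\in[0,1].$$
Either $\eps=0$, or $k=\Lambda^3$ and $\eps\le1/\Lambda$. In both cases
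\begin{equation}\label{eps}
\eps k\le\Lambda^2,\qquad\eps^2k\le\Lambda.
\end{equation}

\begin{lemma}\label{curve}
Let $u_0\in\Hs$ and $\delta\ge|Ru_0|$. There is a curve $\zeta\in C^1([0,+\infty);\Hs)$, with $\dz$ locally Lipschitz continuous, such that:

(a) with $\hat y:=\zeta+\frac{1+\eps}2\dz$, the triple $(\hat y,\dz,-\dz)$ is exact at every time;

(b) $|\zeta(0)-u_0|\le\frac{1-\eps}2\delta$ and $|\dz|\le\delta$;

(c) $\la\ddz,\dz\ra\le0$ a.e., and $\int_0^\infty|\ddz|^2dt\le\Lambda\delta^2$.
\end{lemma}

\pf By (\ref{coco}), for each $z$ the map $g\mapsto R(z+\frac{1-\eps}2g)$ is Lipschitz continuous with constant $\frac{1-\eps}{1+\kappa}<1$. Let $Gz$ be its fixed point. By (\ref{coco}) again, $G$ is cocoercive with constant $\frac{1+\kappa}2-\frac{1-\eps}2=\frac\mu2$, hence Lipschitz continuous. Define $\zeta$ by
$$\dz+G\zeta=0,\qquad\zeta(0)=u_0-\tfrac{1-\eps}2Ru_0,$$
so that $\dz(0)=-Ru_0$. The point $\hat x=\zeta-\frac{1-\eps}2\dz$ satisfies $R\hat x=-\dz$ and $T\hat x=\hat y$, which is (a). Applying the cocoercivity of $G$ to difference quotients of $\zeta$ gives $\la\ddz,\dz\ra\le-\frac\mu2|\ddz|^2$ a.e. Hence $|\dz(t)|^2+\mu\int_0^t|\ddz|^2\le\delta^2$, and (b), (c) follow.\fin

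\begin{lemma}\label{iter}
The curve of Lemma \ref{curve} satisfies $|T^ku_0-\zeta(k)|\le\Lambda\delta$.
\end{lemma}

\pf Let $y(\cdot)$ be the piecewise affine curve with $y(j)=y_j=T^ju_0$. As $T$ is nonexpansive, $|\dot y|\le\delta$. On $(j-1,j)$ put
$$\sigma=j-t,\qquad\chi=\tfrac12\sigma(1-\sigma)\in[0,\tfrac18],\qquad D=\dot y-\dz.$$
From $y=y_j-\sigma\dot y$ we obtain
$$y-\zeta=(y_j-\hat y)-\tfrac{1+\eps}2D+\tfrac\eps2\dot y+(\tfrac12-\sigma)\dot y.$$
The triple $(y_j,\dot y,-\dot y)$ is exact, so (\ref{key}) gives $\la D,y_j-\hat y\ra\le\frac1{2\theta}|D|^2$. Also
$$\frac d{dt}\big(\chi\la D,\dot y\ra\big)=-(\tfrac12-\sigma)\la D,\dot y\ra-\chi\la\ddz,D+\dz\ra.$$
Since $1+\eps-1/\theta=\mu$, it follows that
\begin{align*}
\frac d{dt}\Big(\tfrac12|y-\zeta|^2+\chi\la D,\dot y\ra\Big)&\le-\tfrac\mu2|D|^2+\la D,\tfrac\eps2\dot y-\chi\ddz\ra-\chi\la\ddz,\dz\ra\\
&\le\tfrac\Lambda2\big|\tfrac\eps2\dot y-\chi\ddz\big|^2-\tfrac18\la\ddz,\dz\ra.
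\end{align*}
By (\ref{eps}) and Lemma \ref{curve}(c), the norm of $\frac\eps2\dot y-\chi\ddz$ in $L^2(0,k;\Hs)$ is at most $\frac58\sqrt\Lambda\,\delta$. As $\chi$ vanishes at the integers, integration gives
$$|y_k-\zeta(k)|^2\le\tfrac14\delta^2+\tfrac{25}{64}\Lambda^2\delta^2+\tfrac18\delta^2\le\Lambda^2\delta^2.\ \bullet$$

We return to (H1), and let $u$ be the maximal solution of (\ref{norm}). For a continuous function $f$ of time, set
$$\bar f(t)=e^{-t}f(0)+\int_0^te^{s-t}f(s)\,ds=:\int f\,d\pi_t.$$
Then $\pi_t$ is a probability measure on $[0,t]$, and $\frac d{dt}\bar f=f-\bar f$. We apply Lemma \ref{avg} with $\pi=\pi_t$, $X_s=Y_s=u(s)$ and $y=u(t)$. This defines the functions of time
$$x=\bar u,\qquad b=\overline{Au},\qquad p=\overline{\nabla\phi(u)},\qquad w=u-x,\qquad g=p+b,$$
together with the defect $E=c+d\ge0$. Note that $\dot x=w$, $\dot u=w+\dot w$, $w(0)=0$ and $E(0)=0$. The next lemma is the central estimate.

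\begin{lemma}\label{mem}
The solution $u$ is global. The function $r=\frac12(\dot u+w)+g$ satisfies $|r(t)|\le\delta e^{-t}$, and for all $t\ge0$
$$W(t):=\tfrac14|\dot u(t)|^2+\tfrac14|w(t)|^2+E(t)+\int_0^tE(s)\,ds\le\delta^2.$$
\end{lemma}

\pf We have $\dot r+r=\frac12\ddot u+\dot u+\nabla\phi(u)+Au=0$. Thus $r(t)=e^{-t}r(0)$, where $r(0)=\frac12v_0+\nabla\phi(u_0)+Au_0$.

Write $d=\phi(u)-\la p,u\ra+\bar\psi$, with $\psi=\la\nabla\phi(u),u\ra-\phi(u)$. Differentiating, we find
$$\dot d+d=\la\nabla\phi(u)-p,\dot u\ra=\la\dot p,\dot u\ra.$$
Next, $c=\overline{q(Z)}-q(\bar Z)$ with $Z=(u,Au)$. Since $q$ is quadratic,
$$\dot c+c=q(Z)-q(\bar Z)-q'(\bar Z)(Z-\bar Z)=q(Z-\bar Z)=\la w,\dot b\ra-\tfrac\theta2|\dot b|^2.$$
Adding these identities and using $w=\dot u-\dot w$, we get
$$\dot E+E=\la\dot g,\dot u\ra-\la\dot b,\dot w\ra-\tfrac\theta2|\dot b|^2\le\la\dot g,\dot u\ra+\tfrac1{2\theta}|\dot w|^2.$$
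On the other hand $\dot g=-r-\frac12(\ddot u+\dot w)$, so that
$$\la\dot g,\dot u\ra=-\la r,\dot u\ra-\tfrac14\frac d{dt}\big(|\dot u|^2+|w|^2\big)-\tfrac12|\dot w|^2.$$
As $\theta\ge1$, we conclude that $\dot W\le|r|\,|\dot u|\le2|r|\sqrt W$. Hence
$$\sqrt{W(t)}\le\sqrt{W(0)}+|r(0)|=\tfrac12|v_0|+|r(0)|\le\delta.$$
In particular $(u,\dot u)$ is bounded on bounded time intervals, so $u$ is global.\fin

\noindent{\bf Remark.} The averaged equation reads $\frac12\ddot x+\dot x+p+b=r$, where $p$ is an approximate subgradient of $\phi$ at $x+\dot x$. It is thus an inexact system with implicit Hessian damping \cite{ALP}. Such systems were obtained by averaging first-order flows in \cite{ABN}. Testing a convex gradient against weighted past values is the idea behind the multipliers of Zames and Falb \cite{ZF}.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Lemma \ref{mem} gives i1), as well as $|w|\le2\delta$ and $\int_0^\infty E\le\delta^2$. By (\ref{res}), we may take $\zeta$ and $\hat y$ from Lemma \ref{curve}. Set
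$$z=u-\tfrac12w,\qquad U=u-\hat y,\qquad\Omega=w-\dz,\qquad D=\dot z-\dz.$$
Since $\dot z=w+\frac12\dot w=r-g$, we have
$$D=\Omega+\tfrac12\dot w=r-(g+\dz),\qquad z-\zeta=U-\tfrac{1+\eps}2\Omega+\tfrac\eps2w.$$
We take the inner product of $D$ with each of the three vectors $U$, $\Omega$, $w$. For the first we apply (\ref{key}) with the exact triple $(\hat y,\dz,-\dz)$:
\begin{align*}
\la D,U\ra&\le E+\tfrac1{2\theta}|\Omega|^2+|r|\,|U|,\\
\la D,\Omega\ra&=|\Omega|^2+\tfrac14\tfrac d{dt}|\Omega|^2+\tfrac12\la\ddz,\Omega\ra,\\
\la D,w\ra&=\la\Omega,w\ra+\tfrac14\tfrac d{dt}|w|^2.
\end{align*}
Consequently the function $V=\frac12|z-\zeta|^2+\frac{1+\eps}8|\Omega|^2-\frac\eps8|w|^2$ satisfies, a.e.,
\begin{align*}
\dot V&\le E+|r|\,|U|-\tfrac\mu2|\Omega|^2+\la\Omega,\tfrac\eps2w-\tfrac{1+\eps}4\ddz\ra\\
&\le E+|r|\,|U|+\tfrac\Lambda2\big|\tfrac\eps2w-\tfrac{1+\eps}4\ddz\big|^2.
\end{align*}
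Let $M=\max_{[0,k]}|z-\zeta|$. From $U=z-\zeta+\frac12w-\frac{1+\eps}2\dz$ we get $|U|\le M+2\delta$ on $[0,k]$. By (\ref{eps}) and Lemma \ref{curve}(c), the norm of $\frac\eps2w-\frac{1+\eps}4\ddz$ in $L^2(0,k;\Hs)$ is at most $\frac32\sqrt\Lambda\,\delta$. Finally,
$$V(0)\le\tfrac18\big((1-\eps)^2+1+\eps\big)\delta^2\le\tfrac14\delta^2,\qquad V\ge\tfrac12|z-\zeta|^2-\tfrac12\delta^2.$$
Integrating up to a time at which $M$ is attained gives
$$\tfrac12M^2\le\tfrac12\delta^2+\tfrac14\delta^2+\delta^2+\delta(M+2\delta)+\tfrac98\Lambda^2\delta^2.$$
Thus $(M-\delta)^2\le11\Lambda^2\delta^2$, and so $M\le5\Lambda\delta$. With Lemma \ref{iter}, we obtain
$$|u(k)-T^ku_0|\le\tfrac12|w(k)|+M+|\zeta(k)-T^ku_0|\le7\Lambda\delta.\ \bullet$$

\subsection{The case $\lambda\gamma^2>1$}

We go back to the original units. When $S$ is not a singleton, the convergence theorem of \cite{AM} does not say which equilibrium is reached, nor how it depends on the data. Theorem \ref{main} answers both questions up to an error of order $\delta$.

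\begin{proposition}\label{cons}
In the setting of Theorem \ref{main}, assume that $\theta>1$, and set $K=7\theta/(\theta-1)$.

i1) If $S\ne\emptyset$, the weak limits $u_\infty$ of $u(t)$ and $y_\infty$ of $T_h^ku_0$ satisfy $|u_\infty-y_\infty|\le K\delta$.

i2) If $\tilde u$ is a second trajectory, with corresponding data $\tilde u_0$ and $\tilde\delta$, then
$$|u(t)-\tilde u(t)|\le|u_0-\tilde u_0|+(K+1)(\delta+\tilde\delta)\qquad\text{for all }t\ge0.$$

i3) If $S=\emptyset$, then $|u(t)|\to+\infty$.
\end{proposition}

\pf Item i1) follows from the weak lower semicontinuity of the norm. If $k\ge0$ is an integer nearest to $t/\tau$, Theorem \ref{main} gives
\begin{equation}\label{allt}
|u(t)-T_h^ku_0|\le(K+1)\delta.
\end{equation}
This proves i2), because $T_h$ is nonexpansive. By (\ref{coco}) with $\kappa>0$, the map $T_h$ is averaged, and its fixed point set is $S$. Every orbit of an averaged map without fixed points tends to infinity in norm \cite{BBR}. Hence i3) also follows from (\ref{allt}).\fin

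\subsection{Some particular cases}

a) For $A=0$ we obtain a small-mass limit that is uniform in time, in the dimension and in the potential.

\begin{corollary}
Assume {\rm(H1)} and let $m>0$. Let $u$ and $y$ solve
$$m\ddot u+\dot u+\nabla\phi(u)=0,\qquad\dot y+\nabla\phi(y)=0,$$
with $u(0)=y(0)=u_0$ and $\dot u(0)=v_0$. Then
$$\sup_{t\ge0}|u(t)-y(t)|\le20\,m\,\big(|v_0|+|\nabla\phi(u_0)|\big).$$
\end{corollary}

\pf The first equation is (\ref{am}) with $\gamma=1/m$ and potential $\phi/m$. Hence $\tau=2m$, the forward-backward map is $J=(I+\tau\nabla\phi)^{-1}$, and $\delta=2m(|v_0|+|\nabla\phi(u_0)|)$. Since $\lambda$ is arbitrary, (\ref{allt}) holds with $K=7$. We also have the classical bound $|\dot y|\le|\nabla\phi(u_0)|$, and the error estimate $|J^ku_0-y(k\tau)|\le\tau|\nabla\phi(u_0)|/\sqrt2$, valid for all $k$ (see \cite{NSV} and \cite[Theorem 4.0.4]{AGS}). Therefore $|u(t)-y(t)|\le10\delta$.\fin

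b) Let $N:\Hs\to\Hs$ be nonexpansive. The nonlinear form of Chernoff's lemma \cite[Chapter I]{Bre} states that the solution of $\dot y+y-Ny=0$, $y(0)=u_0$, satisfies $|y(k)-N^ku_0|\le\sqrt k\,|u_0-Nu_0|$. Adding a mass $\frac12$ lowers the exponent. Indeed $A=I-N$ is $\frac12$-cocoercive, and (\ref{norm}) with $\phi=0$ and $\theta=1$ gives the following.

\begin{corollary}
Let $N$ be nonexpansive, and let $u$ solve $\frac12\ddot u+\dot u+u-Nu=0$ with $u(0)=u_0$ and $\dot u(0)=0$. Then
$$|u(k)-N^ku_0|\le7k^{1/3}|u_0-Nu_0|\qquad\text{for all }k\ge1.$$
\end{corollary}

\noindent The same exponent occurs for second-order rational approximations of linear semigroups, where it is obtained by functional calculus \cite{BT}.

\medskip
c) Let $\phi=0$, and let $A=B_\lambda$ be the Yosida approximation of a maximal monotone operator $B$. If $\lambda\gamma^2=2$, then $h=\lambda$ and $T_h=(I+\lambda B)^{-1}$. The system $\ddot u+\gamma\dot u+B_\lambda u=0$ of \cite{AM} then follows the proximal point algorithm:
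$$\sup_{k\ge1}|u(k\tau)-(I+\lambda B)^{-k}u_0|\le14\,\delta.$$

\subsection{Estimate (\ref{est}) is sharp}

In this subsection and the next we use the units (\ref{norm}), with $\Hs=\mathbb C\simeq\R^2$ and $\phi=0$. The restriction $\theta\ge1$ cannot be dropped. Indeed, if $\theta<1$ and $A=(2/\theta)I$, then $u(t)\to0$, whereas $|T^ku_0|$ grows exponentially for $u_0\ne0$.

For small $\rho>0$, let $A$ be the multiplication by
\begin{equation}\label{a}
a=\tfrac\theta2\rho^2+i\rho\sqrt{1-\theta^2\rho^2/4}.
\end{equation}
Then $|a|=\rho$ and ${\rm Re}\,a=\frac\theta2|a|^2$, so $A$ is $(\theta/2)$-cocoercive. As in \cite{AM}, it is the Yosida approximation of a skew operator. We use the solution
\begin{equation}\label{sol}
u(t)=e^{st},\qquad s=-1+\sqrt{1-2a}=-a-\tfrac12a^2-\tfrac12a^3+O(\rho^4),
\end{equation}
for which $u_0=1$ and $\delta=|s|+\rho\le3\rho$.

\begin{proposition}\label{sharp}
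There is an absolute constant $c_1>0$ with the following property. For every $\theta\ge1$ and $k\ge1$, there are a linear $(\theta/2)$-cocoercive operator on $\R^2$ and initial data with $\delta>0$ such that $|u(k)-T^ku_0|\ge c_1\Lambda_k\delta$.
\end{proposition}

\pf If $\theta>2$, then $\Lambda_k\le2$. It suffices to take $A=0$ and $v_0\ne0$, which gives $|u(k)-T^ku_0|=\frac12(1-e^{-2k})\delta$.

If $\theta\in[1,2]$, use (\ref{a})-(\ref{sol}) with $\rho=c_0(\Lambda_k/k)^{1/2}$, where $c_0$ is a small absolute constant. By the definition of $\Lambda_k$,
$$\rho\le c_0,\qquad k\rho^3\le c_0^3,\qquad k(\theta-1)\rho^2\le2c_0^2.$$
We have $T^ku_0=(1-a)^k$ and $|1-a|^2=1-(\theta-1)\rho^2$, so $|1-a|^k\ge\frac12$. Moreover $s-\log(1-a)=-a^3/6+O(\rho^4)$. For $c_0$ small enough, it follows that
$$|u(k)-T^ku_0|=|1-a|^k\,\big|e^{k(s-\log(1-a))}-1\big|\ge\frac{k\rho^3}{24}\ge\frac{c_0^2}{72}\Lambda_k\delta.\ \bullet$$

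\subsection{Uniqueness of the step size}

For $l>0$, let $y^l$ be the piecewise affine curve with $y^l(jl)=T_l^ju_0$, $j\ge0$. Let $y^0$ be the solution of $\dot y+Ay=0$, $y(0)=u_0$. In the original units, $l$ corresponds to the step $2l/\gamma^2$.

\begin{proposition}\label{unique}
Let $\theta\ge1$ and $l\ge0$, with $l\ne1$. There is $c_2>0$ such that, for all large $k$, the example (\ref{a})-(\ref{sol}) with $\rho=k^{-1/2}$ satisfies
$$\max_{0\le t\le k}|u(t)-y^l(\psi(t))|\ge c_2\sqrt k\,\delta$$
for every continuous $\psi:[0,k]\to[0,+\infty)$ with $\psi(0)=0$.
\end{proposition}

\pf Let $s_l=l^{-1}\log(1-la)$ for $l>0$, and $s_0=-a$. Then $y^l(t)=e^{s_lt}(1+O(\rho))$ uniformly in $t\ge0$, and
$$s_l=-i\rho-\tfrac{\theta-l}2\rho^2+O(\rho^3),\qquad s=-i\rho-\tfrac{\theta-1}2\rho^2+O(\rho^3).$$
Suppose that the claim fails. Since $\sqrt k\,\delta\le3$, the maximum then tends to $0$ along a sequence $k\to\infty$, for suitable functions $\psi_k$. On $[0,k]$, $|u|$ is bounded below by a positive constant independent of $k$. Hence $\exp(s_l\psi_k(t)-st)\to1$ uniformly on $[0,k]$. The exponent is continuous in $t$ and vanishes at $t=0$, so it tends to $0$ uniformly. At $t=k$, its imaginary part gives $\psi_k(k)/k\to1$. Its real part then tends to $(l-1)/2\ne0$, a contradiction.\fin

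\section{The inertial forward-backward algorithm}

We now replace (H1) by

\smallskip
(H1$'$) $\phi:\Hs\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

\smallskip
\noindent Given $\eta>0$ and $\beta\in[0,1)$, we consider (\ref{ifb}) with the usual initialization $u_{-1}=u_0$, and we set
$$\alpha=\frac{1-\beta}{1+\beta}\in(0,1],\qquad h=\frac{1+\beta}{(1-\beta)^2}\,\eta,\qquad\theta=\frac{2\lambda}h.$$
These values result from matching (\ref{par}) with the second-order modified equation of the momentum method \cite{KS}. The number $\Lambda_k$ is defined as in (\ref{est}).

\begin{theorem}\label{disc}
i1) Assume {\rm(H1$'$)}, {\rm(H2)} and $\theta\ge1$. Let $\xi_0\in\partial\phi(u_0)$ and $\delta=h|\xi_0+Au_0|$. Then, for every $n\ge1$,
$$|u_n-T_h^ku_0|\le13\,\Lambda_k\delta,\qquad\text{where }k=\lceil\alpha n\rceil.$$

i2) If $\theta<1$, there is an invertible linear $\lambda$-cocoercive operator on $\R^2$ for which, with $\phi=0$, the sequence $(u_n)$ is unbounded for every $u_0\ne0$.
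\end{theorem}

For example, with $\beta=0.9$, nineteen inertial iterations with step $\eta$ correspond to one plain iteration with step $190\,\eta$.

As before, we multiply $\phi$, $A$ and $\xi_0$ by $h$. Then $h=1$, $\eta=\alpha(1-\beta)$, and $A$ is $(\theta/2)$-cocoercive. Put $v_n=(u_n-u_{n-1})/\alpha$, so that $v_0=0$. The algorithm becomes
\begin{equation}\label{dn}
\tfrac{1+\alpha}2v_n-\tfrac{1-\alpha}2v_{n-1}+\alpha(\xi_n+Au_{n-1})=0,\qquad\xi_n\in\partial\phi(u_n),\quad n\ge1.
\end{equation}
Let $\pi_0$ be the unit mass at $0$, and let $\pi_n$ be $(1-\alpha)\pi_{n-1}$ plus a mass $\alpha$ at $n$. We apply Lemma \ref{avg} with $\pi=\pi_n$, $X_j=u_{j-1}$, $Y_j=u_j$ and $y=u_n$. This defines $x_n$, $b_n$, $p_n$, $w_n$, $g_n$, $c_n$ and $d_n$, with $w_0=0$ and $c_0=d_0=0$. One has $w_n=(1-\alpha)w_{n-1}+\alpha v_n$. Setting $m_0=0$ and $m_n=v_n-w_{n-1}$, we obtain for $n\ge1$
\begin{equation}\label{m}
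w_n-w_{n-1}=\alpha m_n,\qquad v_n=w_n+(1-\alpha)m_n,\qquad v_n-v_{n-1}=m_n-(1-\alpha)m_{n-1}.
\end{equation}
We need the following discrete counterpart of Lemma \ref{mem}.

\begin{lemma}\label{dmem}
Let $\theta\ge1$ and $r_n=\frac12(v_n+w_n)+g_n$. Then
$$\alpha\sum_{n\ge0}|r_n|=\delta,\qquad|v_n|^2+|w_n|^2\le16\delta^2,\qquad\alpha\sum_{n\ge0}(c_n+d_n)\le4\delta^2.$$
\end{lemma}

\pf The difference $r_n-(1-\alpha)r_{n-1}$ is the left side of (\ref{dn}), and $|r_0|=\delta$. This proves the first assertion.

Put $E_0=0$ and, for $n\ge1$, $B_n=Au_{n-1}-b_{n-1}$ and
$$E_n=\int\big[\phi(u_n)-\phi(u_j)-\la\xi_j,u_n-u_j\ra\big]d\pi_{n-1}(j)+c_{n-1}+\alpha\,q(w_{n-1},B_n).$$
By convexity and (\ref{qc}), $E_n\ge0$. The integral, multiplied by $1-\alpha$, equals $d_n$. Since $q$ is quadratic, $c_n=(1-\alpha)c_{n-1}+\alpha(1-\alpha)q(w_{n-1},B_n)$. Therefore
$$c_n+d_n=(1-\alpha)E_n.$$
The integral is also equal to $d_{n-1}+\phi(u_n)-\phi(u_{n-1})-\alpha\la p_{n-1},v_n\ra$, which is at most $d_{n-1}+\alpha\la\xi_n-p_{n-1},v_n\ra$. As $g_n-g_{n-1}=\alpha(\xi_n-p_{n-1}+B_n)$, we get
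\begin{align}
E_n-(1-\alpha)E_{n-1}&\le\la g_n-g_{n-1},v_n\ra-\alpha\la B_n,m_n\ra-\tfrac{\alpha\theta}2|B_n|^2\notag\\
&\le\la g_n-g_{n-1},v_n\ra+\tfrac\alpha2|m_n|^2.\label{En}
\end{align}
Here $g_n-g_{n-1}=-\alpha r_{n-1}-\frac12(v_n-v_{n-1}+\alpha m_n)$.

By (\ref{m}), $\alpha m_n$ is the convex combination $(1-\alpha)(\alpha m_{n-1})+\alpha(v_n-v_{n-1})$. Hence
$$|v_n-v_{n-1}|^2\ge\alpha|m_n|^2-\alpha(1-\alpha)|m_{n-1}|^2.$$
With $Q_n=|v_n|^2+|w_n|^2+\alpha(1-\alpha)|m_n|^2$, it follows that
\begin{align*}
2\la v_n-v_{n-1}+\alpha m_n,v_n\ra&=|v_n|^2-|v_{n-1}|^2+|v_n-v_{n-1}|^2\\
&\quad+|w_n|^2-|w_{n-1}|^2+(2\alpha-\alpha^2)|m_n|^2\\
&\ge Q_n-Q_{n-1}+2\alpha|m_n|^2.
\end{align*}
Inserting this in (\ref{En}), we see that $W_n=\frac14Q_n+E_n+\alpha\sum_{j<n}E_j$ satisfies $W_0=0$ and
$$W_n-W_{n-1}\le\alpha|r_{n-1}|\,|v_n|\le2\alpha|r_{n-1}|\sqrt{W_n}.$$
Summation gives $\max_{j\le n}W_j\le2\delta(\max_{j\le n}W_j)^{1/2}$. Thus $W_n\le4\delta^2$ for all $n$, which proves the other two assertions.\fin

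\noindent{\bf Proof of Theorem \ref{disc}.} i1) Fix $k\ge1$. By (\ref{res}), we may take $\Lambda$, $\mu$, $\eps$, $\zeta$ and $\hat y$ as in Lemma \ref{curve}. Put $\nu=(1-\alpha)/2$, and let $z$ and $\omega$ be the piecewise affine curves with $z(\alpha n)=u_n-\nu w_n$ and $\omega(\alpha n)=w_n$. On $(\alpha(n-1),\alpha n)$, relations (\ref{m}) give
$$\dot\omega=m_n,\qquad\dot z=w_n+\nu m_n=\tfrac12(v_n+w_n)=r_n-g_n.$$
On this interval set $\sigma=\alpha n-t$, $\chi=\frac12\sigma(\alpha-\sigma)\in[0,\frac\alpha8]$, and
$$U=u_n-\hat y,\qquad\Omega=w_n-\dz,\qquad D=\dot z-\dz=\Omega+\nu m_n.$$
Then
\begin{align*}
z-\zeta&=U+\tfrac{1+\eps}2\dz-\nu w_n-\sigma\dot z\\
&=U-\nu\Omega-\tfrac\alpha2D+(\tfrac\alpha2-\sigma)\dot z+\tfrac\eps2\dz.
\end{align*}
Lemma \ref{dmem} and the first of these expressions yield
\begin{equation}\label{bds}
|w_n|\le4\delta,\quad|\dot z|\le3\delta,\quad|\Omega|\le5\delta,\quad|D|\le4\delta,\quad|U|\le|z-\zeta|+4\delta.
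\end{equation}
We take the inner product of the second expression with $D$. We bound $\la D,U\ra$ by (\ref{key}), and we use the identity
$$\nu\la D,\Omega\ra+\tfrac\alpha2|D|^2=\tfrac12|\Omega|^2+\nu(1-\nu)\la m_n,\Omega\ra+\tfrac\alpha2\nu^2|m_n|^2.$$
The result is
\begin{align*}
\tfrac12\tfrac d{dt}|z-\zeta|^2&\le c_n+d_n+|r_n|\,|U|-\tfrac\kappa2|\Omega|^2-\nu(1-\nu)\la m_n,\Omega\ra\\
&\quad-\tfrac\alpha2\nu^2|m_n|^2+(\tfrac\alpha2-\sigma)\la D,\dot z\ra+2\eps\delta^2.
\end{align*}
The two inner products on the right are removed by two correctors. By Young's inequality,
\begin{align*}
\tfrac12\tfrac d{dt}|\omega-\dz|^2&=\la m_n-\ddz,\Omega-\sigma m_n\ra\le\la m_n,\Omega\ra+|\ddz|\,|\Omega|+\tfrac14|\ddz|^2,\\
\tfrac d{dt}\big(\chi\la D,\dot z\ra\big)&=-(\tfrac\alpha2-\sigma)\la D,\dot z\ra-\chi\la\ddz,\dz+\Omega+\nu m_n\ra\\
&\le-(\tfrac\alpha2-\sigma)\la D,\dot z\ra-\tfrac18\la\ddz,\dz\ra+\tfrac18|\ddz|\,|\Omega|+\tfrac\alpha2\nu^2|m_n|^2+\tfrac1{128}|\ddz|^2.
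\end{align*}
Define
$$V=\tfrac12|z-\zeta|^2+\tfrac12\nu(1-\nu)|\omega-\dz|^2+\chi\la D,\dot z\ra.$$
This function is locally Lipschitz continuous on $[0,+\infty)$, because $\chi$ vanishes at the nodes. Using $\nu(1-\nu)\le\frac14$, and then $\kappa=\mu-\eps$ and (\ref{bds}), we obtain
\begin{align*}
\dot V&\le c_n+d_n+|r_n|\,|U|-\tfrac\kappa2|\Omega|^2+\tfrac38|\ddz|\,|\Omega|+\tfrac9{128}|\ddz|^2-\tfrac18\la\ddz,\dz\ra+2\eps\delta^2\\
&\le c_n+d_n+|r_n|\,|U|+\tfrac\Lambda4|\ddz|^2-\tfrac18\la\ddz,\dz\ra+15\eps\delta^2.
\end{align*}
Moreover $V(0)\le\frac14\delta^2$ and $V\ge\frac12|z-\zeta|^2-\frac32\delta^2$. Let $M=\max_{[0,k]}|z-\zeta|$. We integrate, using (\ref{eps}), Lemma \ref{curve} and Lemma \ref{dmem}:
$$\tfrac12M^2\le\big(\tfrac32+\tfrac14+4+\tfrac1{16}\big)\delta^2+\delta(M+4\delta)+\big(\tfrac14+15\big)\Lambda^2\delta^2\le\delta M+26\Lambda^2\delta^2.$$
Hence $M\le9\Lambda\delta$. If $k=\lceil\alpha n\rceil$, Lemma \ref{iter} now gives
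$$|u_n-T^ku_0|\le\nu|w_n|+M+|\zeta(\alpha n)-\zeta(k)|+\Lambda\delta\le13\Lambda\delta.$$

i2) Let $A$ be the multiplication by the number $a$ of (\ref{a}). The characteristic polynomial of the recursion is $X^2-(1+\beta-\alpha(1-\beta)a)X+\beta$. For $a=0$ it has the simple roots $1$ and $\beta$. For small $\rho$, denote the nearby roots by $e^{\alpha s}$ and $\beta'$. The equation for $s$ is
$$\alpha^{-2}(\cosh\alpha s-1)+\alpha^{-1}\sinh\alpha s+a=0.$$
Thus $s=-a-\frac12a^2+O(\rho^3)$, and ${\rm Re}\,s=\frac{1-\theta}2\rho^2+O(\rho^3)>0$ for small $\rho$. Since $u_n-\beta'u_{n-1}=e^{\alpha sn}(1-\beta')u_0$, the sequence $(u_n)$ is unbounded.\fin

\section{Examples}

\subsection{Constrained optimization}

Let $C\subset\Hs$ be nonempty, closed and convex, with projection $P_C$. Let $f$ be convex, with $L$-Lipschitz gradient. The second-order gradient-projection dynamic, introduced by Antipin \cite{Ant} and studied in \cite{AM,BoC}, includes the system
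$$\ddot u+\sqrt2\,\dot u+u-Nu=0,\qquad N=P_C\big(I-\tfrac1L\nabla f\big).$$
By the Baillon-Haddad theorem (see \cite{BC}), $\frac1L\nabla f$ is $1$-cocoercive. By (\ref{coco}), $A=I-N$ is then $\frac34$-cocoercive. Theorem \ref{main} applies with $\phi=0$, $\theta=\frac32$, $h=1$ and $T_h=N$. A trajectory starting at rest therefore satisfies
$$|u(k\sqrt2)-N^ku_0|\le21\,|Nu_0-u_0|\qquad\text{for all }k\ge1.$$
So the inertial trajectory follows the ordinary projected gradient method, up to a fixed multiple of the first step of that method. This holds for all $f$ and $C$, whether or not a minimizer exists.

\subsection{Further perspectives}

1. Our estimates describe trajectories at the resolution $\delta$. They do not compare the final linear rates of convergence in strongly monotone problems. Also, Theorem \ref{disc} covers the parameters that are stable for all $\lambda$-cocoercive operators. When $A$ is known to be a gradient, larger steps can be used, and the theorem says nothing about them.

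\smallskip
2. We have treated constant coefficients only. It is natural to ask whether the vanishing-damping system of \cite{AP}, or the Tikhonov-regularized system of \cite{AM}, follows a forward-backward sequence with variable parameters in the same sense. We leave this open.

\footnotesize
\begin{thebibliography}{99}

\bibitem{AA} B. Abbas, H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, {\it Optimization} {\bf 64} (2015), pp. 2223--2252.

\bibitem{ALP} C.D. Alecsa, S.C. L\'aszl\'o, T. Pin\c ta, An extension of the second order dynamical system that models Nesterov's convex gradient method, {\it Appl. Math. Optim.} {\bf 84} (2021), pp. 1687--1716.

\bibitem{Alv} F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, {\it SIAM J. Control Optim.} {\bf 38} (2000), pp. 1102--1119.

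\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Ant} A.S. Antipin, Minimization of convex functions on convex sets by means of differential equations, {\it Differential Equations} {\bf 30} (1994), pp. 1365--1375.

\bibitem{ABN} H. Attouch, R.I. Bo\c t, D.-K. Nguyen, Fast convex optimization via time scale and averaging of the steepest descent, arXiv:2208.08260.

\bibitem{AGR} H. Attouch, X. Goudou, P. Redont, The heavy ball with friction method, I. The continuous dynamical system, {\it Commun. Contemp. Math.} {\bf 2} (2000), pp. 1--34.

\bibitem{AM} H. Attouch, P.-E. Maing\'e, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, {\it ESAIM Control Optim. Calc. Var.} {\bf 17} (2011), pp. 836--857; arXiv:0905.0092.

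\bibitem{AP} H. Attouch, J. Peypouquet, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, {\it Math. Program.} {\bf 174} (2019), pp. 391--432.

\bibitem{BBR} J.-B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, {\it Houston J. Math.} {\bf 4} (1978), pp. 1--9.

\bibitem{BC} H.H. Bauschke, P.L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BoC} R.I. Bo\c t, E.R. Csetnek, Second order forward-backward dynamical systems for monotone inclusion problems, {\it SIAM J. Control Optim.} {\bf 54} (2016), pp. 1423--1443.

\bibitem{BT} P. Brenner, V. Thom\'ee, On rational approximations of semigroups, {\it SIAM J. Numer. Anal.} {\bf 16} (1979), pp. 683--694.

\bibitem{Bre} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

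\bibitem{BSS} R.S. Burachik, C.A. Sagastiz\'abal, B.F. Svaiter, $\eps$-enlargements of maximal monotone operators: theory and applications, in {\it Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, pp. 25--43.

\bibitem{CS} M.D. Cattaneo, B. Shigida, Modified loss of momentum gradient descent: fine-grained analysis, arXiv:2509.08483.

\bibitem{CH} R. Chill, A. Haraux, An optimal estimate for the time singular limit of an abstract wave equation, {\it Funkcial. Ekvac.} {\bf 47} (2004), pp. 277--290.

\bibitem{CP} A. Contreras, J. Peypouquet, Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations, {\it J. Optim. Theory Appl.} {\bf 182} (2019), pp. 30--48.

\bibitem{Hop} F.C. Hoppensteadt, Singular perturbations on the infinite interval, {\it Trans. Amer. Math. Soc.} {\bf 123} (1966), pp. 521--535.

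\bibitem{JL} C. Josz, X. Li, Singular perturbation in heavy ball dynamics, arXiv:2407.15044.

\bibitem{KS} N.B. Kovachki, A.M. Stuart, Continuous time analysis of momentum methods, {\it J. Mach. Learn. Res.} {\bf 22} (2021); arXiv:1906.04285.

\bibitem{MO} A. Moudafi, M. Oliny, Convergence of a splitting inertial proximal method for monotone operators, {\it J. Comput. Appl. Math.} {\bf 155} (2003), pp. 447--454.

\bibitem{NSV} R.H. Nochetto, G. Savar\'e, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, {\it Comm. Pure Appl. Math.} {\bf 53} (2000), pp. 525--589.

\bibitem{PS} J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, {\it J. Convex Anal.} {\bf 17} (2010), pp. 1113--1163.

\bibitem{YYS} K. Yuan, B. Ying, A.H. Sayed, On the influence of momentum acceleration on online learning, {\it J. Mach. Learn. Res.} {\bf 17} (2016).

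\bibitem{ZF} G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, {\it SIAM J. Control} {\bf 6} (1968), pp. 89--108.

\end{thebibliography}
\end{document}
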